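\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pset}{\mathtt{P}^{\rm set}_N}
\newcommand{\Pfree}{\mathtt{P}^{\rm free}_N}

\title{\bf Does Noise Restore the Curse of Dimensionality?\\ Sharp Limits for Data-Driven Ambiguity Sets}
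\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $N$ clean samples in dimension $n$, distributionally robust optimization (DRO) escapes the curse of dimensionality: one small Wasserstein ball certifies the expectation of any given Lipschitz utility to within $O(N^{-1/2})$. We prove that noise ends this for every ambiguity set built without knowledge of the utility. Under any small, known, nondegenerate additive noise, every such set has worst-case conservatism and regret of order at least $N^{-1/n}$, or $N^{-2/n}$ for smooth concave increasing utilities. This holds even for noise so mild that each expected utility can still be certified at rate $N^{-1/2}$. We then find the optimal price of ambiguity. On the torus we determine it, up to logarithms, for every nondegenerate noise law. Ambiguity sets pay for the \emph{sum} of the inverse squared Fourier coefficients of the noise, whereas a certificate tailored to the utility pays only for the \emph{largest}. On the cube we obtain exact rates for ordinary smooth and uniform noise. In these models, certifying a single expectation through an ambiguity set is as hard as learning the whole latent distribution.
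\end{abstract}

\section{Introduction}

Consider a decision maker who wishes to maximize $\E^{\F}[U(w,X)]$ over $w\in\mathcal W$, where the law $\F$ of $X\in\R^n$ is unknown. Distributionally robust optimization (DRO) turns $N$ observations into an \emph{ambiguity set} $\A$ of probability laws and solves
\begin{equation}\label{eq:dro}
\sup_{w\in\mathcal W}\ \inf_{\G\in\A}\ \E^{\G}[U(w,X)].
\end{equation}
The inner value is a \emph{certificate}: it should lie below the true expected utility, but not far below. The usual ambiguity sets, defined by transport distances, divergences or moments, do not depend on $U$ except possibly through a radius; see \cite{kuhn}.

The classical way to justify the certificate is to make $\A$ contain $\F$ with high probability \citep{esfahani}. For Wasserstein balls with $n\ge3$ this requires a radius of order $N^{-1/n}$. A major advance of the last decade was to show that such coverage is unnecessary. Sets that need not contain $\F$ still give valid certificates, at a cost of order $N^{-1/2}$; see \cite{blanchet}, \cite{lam}, \cite{duchi} and especially \cite{gao}.

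These results assume samples from $\F$ itself. When the samples pass through a known noise kernel, \cite{farokhi} and \cite{hsieh} form a ball around the noisy empirical law and take its inverse image under the kernel. \cite{hsieh} calibrate their Wasserstein ball by coverage and prove consistency. They introduce a \emph{price of ambiguity} and argue that, at a common radius, it is lower than for DRO that ignores the noise. \cite{vanparys} proves that an entropic construction is optimal when the disappointment probability must decay at a fixed exponential rate, a regime in which the set does not shrink to a point. These works leave open how fast the price can vanish at a fixed confidence level. In particular, can a better radius, or a better set, break the curse of dimensionality as it does for clean data?

We show that it cannot. Table~\ref{tab} lists some of the rates we prove. The second row is the most striking: if one percent of the samples carry a small error of known law, each expectation is still estimable at rate $N^{-1/2}$, but no ambiguity set beats $N^{-1/n}$.

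\begin{table}[htbp]
\centering\small
\caption{Optimal Price of Ambiguity for $C^1$ Utilities on $[0,1]^n$, $n\ge3$}\label{tab}
\begin{tabular}{lcc}
\toprule
Noise & Best ambiguity set & Best tailored certificate\\
\midrule
None (known) & $N^{-1/2}$ & $N^{-1/2}$\\
Nonzero with probability $q\in(0,1/2)$ & $N^{-1/n}$ & $N^{-1/2}$\\
Ordinary smooth of order $\gamma$ & $N^{-1/(2\gamma+n)}$ & $N^{-1/(2\max\{\gamma,1\})}$\\
Uniform on a small cube & $N^{-1/(3n)}$ & $N^{-1/(2n)}$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier result that we know is due to \cite{bickel}. They show that a rate-optimal nonparametric estimator cannot also be an efficient plug-in estimator of all bounded linear functionals. We impose no rate-optimality. The only constraint is that the members of $\A$ are probability measures, which costs nothing with clean data. That positivity conflicts with exact unbiasedness is known; see \cite{jacob} and, for randomized response, \cite{pinzon}. In a similar spirit, \cite{raskhodnikova} show that private sampling can be as hard as private learning.

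Deconvolution theory treats two neighboring problems: estimating one linear functional \citep{butucea,pensky}, and estimating $\F$ in Wasserstein distance \citep{dedecker,rousseau}. Our upper bounds, and the last column of Table~\ref{tab}, use its standard Fourier and two-point methods. Its lower bounds do not give the middle column. Those for one functional are too small, and those for the Wasserstein distance choose the test function \emph{after} seeing the data. Finally, \cite{fang} and \cite{schuurmans} design ambiguity sets that depend on the objective. Our results show that under noise some such dependence is necessary.

\subsection{Contributions of the Paper}
$(i)$ For a general noise kernel, we give a condition under which every ambiguity set overlooks a profitable opportunity with probability close to one (Theorem~\ref{thm:mask}). Every small nondegenerate additive noise satisfies it, which restores the curse of dimensionality for certificates and for decisions (Theorem~\ref{thm:curse}).
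$(ii)$ On the torus, we determine the optimal price up to logarithms for every nondegenerate noise law, with no regularity assumption (Theorem~\ref{thm:torus}). It matches the minimax risk of learning $\F$, so calibration by coverage becomes essentially optimal once there is any noise (Corollary~\ref{cor:learn}).
$(iii)$ On the cube, we obtain exact rates without logarithms (Theorem~\ref{thm:box}).

\textit{Paper Organization.} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:limits} gives the general lower bounds and Section~\ref{sec:price} the optimal rates. Section~\ref{sec:examples} works out examples. Proofs are in Appendix~\ref{app}.

\subsection{Notations}
For a compact metric space $\X$, let $\M(\X)$ be its Borel probability measures with the weak topology, and write $\F(u):=\int u\,d\F$. For a vector $t$, $|t|$ is the $\ell_\infty$-norm. An integer $s\ge1$ is fixed throughout, and $\|u\|_{C^s}$ is the largest supremum norm among the partial derivatives of $u$ of orders $0,\dots,s$. Positive constants $c,C$ may change from line to line. They may depend on $n$, $s$, the noise law and a failure probability $\eta$, but not on $N$ or on the ambiguity set. We write $a\asymp b$ if $cb\le a\le Cb$.

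\section{Preliminaries}\label{sec:prelim}

\subsection{Noisy Data}
A known Markov kernel $\mathbb O$ maps a latent law $\F\in\M(\X)$ to $T\F:=\int\mathbb O(\cdot\mid x)\,d\F(x)$. The data $Y=(Y_1,\dots,Y_N)$ are i.i.d.\ from $T\F$, and $\Prob_\F,\E_\F$ refer to their law. We mostly consider additive noise, $Y_j=X_j+E_j$, where the $E_j$ are independent copies of a random vector $E$, independent of the $X_j$. There are two models.
\begin{itemize}
\item In the \emph{cube model}, $\X=[0,1]^n$ and $|E|\le r$ almost surely for some $r<1/4$. This is the setting of \cite{hsieh} with small noise.
\item In the \emph{torus model}, $\X=\R^n/\Z^n$ and $E$ has an arbitrary law on $\X$.
\end{itemize}
The noise is \emph{nondegenerate} if its law is not a point mass. Let $\cP$ be the set of laws on $\X$ with Lebesgue density at most $2$. Let $\U_s$ be the unit ball of $C^s$; on the cube, this means restrictions of functions in the unit ball of $C^s(\R^n)$. Put
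\[
d_s(\F,\G):=\sup_{u\in\U_s}|\F(u)-\G(u)|.
\]
The metric $d_1$ is equivalent to the order-$1$ Wasserstein distance.

\subsection{Ambiguity Rules and Their Price}

\begin{definition}[Certificates and Ambiguity Rules]
A \emph{certificate} $L$ assigns a real number $L_y(u)$, measurable in $y$, to each data set $y$ and continuous function $u$. It is \emph{$\beta$-valid} if $\Prob_\F\{L_Y(u)\le\F(u)\}\ge1-\beta$ for each $\F\in\cP$ and $u\in\U_s$. An \emph{ambiguity rule} assigns to each $y$ a nonempty closed set $\A(y)\subseteq\M(\X)$ such that
\[
L_y(u):=\min_{\G\in\A(y)}\G(u)
\]
is a certificate.
\end{definition}

A rule may depend in any way on the kernel, on $N$ and on $s$. It need not be convex or tractable, and it need not cover $\F$. Singletons are allowed, so plugging in a maximum likelihood estimate or a posterior mean is a special case.

\begin{problem}[Statistical Price of Ambiguity]
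Define the \emph{price} of a certificate as
\[
\sup_{\F\in\cP}\ \sup_{u\in\U_s}\ \E_\F\,|\F(u)-L_Y(u)|.
\]
Determine its infimum $\Pset$ over ambiguity rules and its infimum $\Pfree$ over all certificates.
\end{problem}

This differs from the price in \cite{hsieh} in that the benchmark is the true expected utility rather than the noisy sample average. The supremum over $u$ is outside the expectation, so the utility is fixed before the data are drawn. Our lower bounds do not assume validity, and our upper bounds are attained by valid certificates.

\begin{remark}[Noiseless Case]\label{rem:clean}
Without noise, let $\epsilon=\min\{1,\sqrt{\log(2/\beta)/(2N)}\}$, and take the Wasserstein ball of radius $\epsilon\,\mathrm{diam}(\X)$ around the empirical law. For a given $u$, this ball contains the law obtained by moving the mass $\epsilon$ with the highest utility to a minimizer of $u$. By the Dvoretzky--Kiefer--Wolfowitz inequality the rule is $\beta$-valid. Its price is $O(N^{-1/2})$ in every dimension.
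\end{remark}

\section{Statistical Limits of Noisy-Data DRO}\label{sec:limits}

\subsection{A Lower Bound for General Kernels}
The following condition says that observations coming from $K$ separate locations could also have come from somewhere else.

\begin{definition}[Masked Family]
Let $a>0$ and $M\ge1$. A \emph{$(K,M,a)$-masked family} consists of laws $\mu_1,\dots,\mu_K,\nu\in\M(\X)$ and continuous functions $b_1,\dots,b_K\ge0$ such that
\[
\mu_i(b_j)=a\one_{\{i=j\}},\qquad \nu(b_j)=0,\qquad \frac1K\sum_{i=1}^KT\mu_i\le M\,T\nu .
\]
\end{definition}

\begin{theorem}[Overlooked Opportunities]\label{thm:mask}
For each $\eta\in(0,1)$ there are $c_\eta,K_\eta>0$, depending only on $\eta$, with the following property. Suppose that a kernel admits a $(K,M,a)$-masked family with $K\ge K_\eta$. Then for every $N$, every ambiguity rule and every continuous $u_0$, there are
\[
\F=\Big(1-\sum_i\alpha_i\Big)\nu+\sum_i\alpha_i\mu_i,\quad 0\le\alpha_i\le\frac1{MK},
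\qquad u=\sum_iv_ib_i,\quad |v_i|\le1,
\]
such that $\F(u)\ge c_\eta\,\frac aM\min\{1,\sqrt{K/N}\}$, and yet
\begin{equation}\label{eq:miss}
\Prob_\F\big\{L_Y(u_0+wu)\le L_Y(u_0)\text{ for all }w\ge0\big\}\ge1-\eta .
\end{equation}
\end{theorem}

\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

\begin{remark}
Adding $u$ to the status quo $u_0$ is profitable, but the rule sees no gain from it at any scale. In the proof each location carries $0$, $1$ or $2$ units of mass, and $u$ rewards the locations with exactly one unit. Under masking, the log-likelihood is nearly linear in each of these masses. The data can therefore suggest ``more'' or ``less'', but never ``exactly one''. A probability measure must put its mass somewhere, and no location is likely to be rewarded.
\end{remark}

\subsection{The Curse of Dimensionality}

\begin{theorem}[Noise Restores the Curse]\label{thm:curse}
Consider the cube model with any nondegenerate noise, and let $\eta\in(0,1)$. There is $c>0$ such that, for every $N$ and every ambiguity rule, the following hold with $\Delta=cN^{-s/n}$.

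$(i)$ There are $\F\in\cP$ and $u\in\U_s$ with $\Prob_\F\{L_Y(u)\le\F(u)-\Delta\}\ge1-\eta$.

$(ii)$ There are $\F\in\cP$ and a utility $U(w,x)$, affine in $w\in\mathcal W=[0,1]$ and with $U(w,\cdot)\in\U_s$, such that, with probability at least $1-\eta$, problem~\eqref{eq:dro} has a unique solution $\widehat w$ and
\[
\E^\F[U(\widehat w,X)]\le\max_{w\in\mathcal W}\E^\F[U(w,X)]-\Delta .
\]
If $s\ge2$, then $U(w,\cdot)$ can also be taken concave and nondecreasing.
\end{theorem}

\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

\begin{remark}[Tuning the Radius Does Not Help]
Every nonempty inverse-image ball of \cite{hsieh} contains the laws $\G$ that minimize the Wasserstein distance from $T\G$ to the noisy empirical law. Apply part $(i)$ to this set of minimizers. Since larger sets have smaller certificates, $(i)$ then holds simultaneously for all radii at which the ball is nonempty. This includes radii chosen with knowledge of $u$ and $\F$.
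\end{remark}

\begin{remark}[The Threshold $1/4$ Cannot Be Raised]
Let $E=\pm(r,0,\dots,0)$ with equal probabilities and $r>1/4$. Keep an observation only if its first coordinate is at most $1/2-r$ or greater than $1/2+r$. Each sample is kept with probability $1/2$ whatever its latent value, and that value can then be recovered exactly. Remark~\ref{rem:clean} gives a price of $O(N^{-1/2})$.
\end{remark}

\section{The Optimal Price of Ambiguity}\label{sec:price}

We say that \emph{coverage attains the rate $\Delta_N$} if, for every $\beta\in(0,1)$, there is a rule such that, for all $\F\in\M(\X)$,
\begin{equation}\label{eq:cover}
\Prob_\F\{\F\in\A(Y)\}\ge1-\beta,\qquad
\E_\F\sup_{\G\in\A(Y)}d_s(\G,\F)\le C\beta^{-1/2}\Delta_N .
\end{equation}
Such a rule is $\beta$-valid. Its price is $O(\beta^{-1/2}\Delta_N)$, and so is the expected regret of~\eqref{eq:dro} whenever $U(w,\cdot)\in\U_s$ for all $w$.

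\subsection{Arbitrary Noise on the Torus}
For $t\in\Z^n$ let $\varphi_t:=\E e^{2\pi \mathrm{i}\langle t,E\rangle}$. For integers $m\ge1$, with $1/0=\infty$, define
\begin{align*}
V(m)&:=\sum_{0<|t|\le m}|\varphi_t|^{-2}, &
\sigma_N&:=\sup_{m\ge1}\,m^{-s}\min\big\{1,\sqrt{V(m)/N}\big\},\\
V_{\max}(m)&:=\max_{0<|t|\le m}|\varphi_t|^{-2}, &
\tau_N&:=\sup_{m\ge1}\,m^{-s}\min\big\{1,\sqrt{V_{\max}(m)/N}\big\}.
\end{align*}

\begin{theorem}[Sum versus Maximum]\label{thm:torus}
In the torus model with any nondegenerate noise, the following hold for all sufficiently large $N$.

$(i)$ Coverage attains the rate $\sigma_N\sqrt{\log N}$, and
\[
c\,\sigma_N(\log N)^{-5/2}\le\Pset\le C\,\sigma_N(\log N)^{1/2}.
\]
The lower bound holds even for the signed error $\E_\F[\F(u)-L_Y(u)]$.

$(ii)$ We have $\Pfree\asymp\tau_N$, and some $\beta$-valid certificate has price at most $C\beta^{-1/2}\tau_N$.
\end{theorem}

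\begin{proof}See Appendix~\ref{app:price}.\end{proof}

\begin{corollary}[Certifying Is as Hard as Learning]\label{cor:learn}
Let $\mathtt R_N:=\inf_{\widehat\F}\sup_{\F\in\M(\X)}\E_\F\,d_s(\widehat\F,\F)$, where $\widehat\F$ ranges over estimators with values in $\M(\X)$. Under the assumptions of Theorem~\ref{thm:torus},
\[
c\,\mathtt R_N(\log N)^{-3}\le\Pset\le\mathtt R_N .
\]
\end{corollary}

\begin{proof}
An estimator is a singleton rule, which gives the second inequality. A measurable selection from the covering rule gives $\mathtt R_N\le C\sigma_N\sqrt{\log N}$, and the first inequality follows from Theorem~\ref{thm:torus}$(i)$.
\end{proof}

\begin{remark}
For $s=1$ and $n\ge3$, the corollary holds \emph{if and only if} the noise is nondegenerate. With clean data, $\Pset=O(N^{-1/2})$, whereas $\mathtt R_N$ is the classical Wasserstein minimax risk, of order $N^{-1/n}$.
\end{remark}

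\subsection{Exact Rates on the Cube}
Let $\varphi(t):=\E e^{\mathrm{i}\langle t,E\rangle}$. We say that the noise has \emph{order} $\gamma\ge0$ if either $|\varphi(t)|\asymp(1+|t|)^{-\gamma}$ on $\R^n$, or $E$ is uniform on $[-r,r]^n$ and $\gamma=n$.

\begin{theorem}[Exact Rates]\label{thm:box}
Consider the cube model with nondegenerate noise of order $\gamma$, and assume $2\gamma+n>2s$. For all sufficiently large $N$,
\[
\Pset\asymp N^{-s/(2\gamma+n)},\qquad \Pfree\asymp N^{-s/(2\max\{\gamma,s\})}.
\]
Both parts of Theorem~\ref{thm:curse} hold with $\Delta=cN^{-s/(2\gamma+n)}$. Coverage attains the first rate, and a $\beta$-valid certificate attains the second up to a factor $C\beta^{-1/2}$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:price}.\end{proof}

\begin{remark}[Scope]
These are minimax statements, so the hard pair $(\F,u)$ depends on $N$ and on the rule. They concern rules meant to serve all utilities of a given smoothness. They do not limit a set designed for a known narrow family, such as the utilities $U(\langle w,x\rangle)$ with one fixed $U$ in the main formulation of \cite{hsieh}. For example, in the decision problem of Theorem~\ref{thm:curse}$(ii)$, comparing tailored certificates for $w=0$ and $w=1$ has expected regret $O(\Pfree)$.
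\end{remark}

\section{Illustrative Examples}\label{sec:examples}

\subsection{One Noisy Bit}
Let $\X=\{0,1\}^n$, and flip the last coordinate with a known probability $q\in(0,1/4]$, as with label noise. Here we take the price over all latent laws and all utilities with $|u|\le1$. Let the $\mu_i$ be the point masses on $\{x_n=1\}$, let the $b_i$ be the indicators of those points, and let $\nu$ be uniform on $\{x_n=0\}$. This is a $(2^{n-1},1/q,1)$-masked family. By Theorem~\ref{thm:mask}, there are absolute constants $c_0,n_0$ such that for $n\ge n_0$ every rule has price at least
\[
c_0\,q\min\big\{1,\sqrt{2^n/N}\big\}.
\]
The noisy empirical law has price at most $2q+N^{-1/2}$. So for $q^{-2}\le N\le2^n$, \emph{no ambiguity rule improves on ignoring the noise by more than an absolute constant factor}.

In contrast, let $y'$ be $y$ with its last bit flipped. The sample average of $\big((1-q)u(y)-qu(y')\big)/(1-2q)$ is the familiar unbiased estimator \citep{natarajan}, and its price is at most $2N^{-1/2}$. It integrates $u$ against a signed measure that does not depend on $u$. The exponential gap in sample size is thus caused by positivity alone.

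\subsection{Measurement Errors}
In the cube model, suppose that $\Prob\{E\ne0\}=q\in(0,1/2)$. Then $1-2q\le|\varphi|\le1$, so the noise has order $0$, and Theorem~\ref{thm:box} gives the second row of Table~\ref{tab}. The resource allocation experiment of \cite{hsieh} uses a discretization of uniform noise with $n=3$ and $r=0.01$. For the continuous version of that noise and $s=1$, the two prices are of order $N^{-1/9}$ and $N^{-1/6}$.

\subsection{Local Privacy}
A locally private mechanism on $[0,1]^n$ satisfies $\mathbb O(\cdot\mid x)\le e^{\epsilon}\,\mathbb O(\cdot\mid x')$ for all $x,x'$. Hence $T\mu\le e^\epsilon T\nu$ for all laws $\mu,\nu$. The proof of Theorem~\ref{thm:curse} applies with $\ell=1/2$ and $M=\max\{e^\epsilon,2^n\}$. Both of its conclusions therefore hold for every such mechanism, additive or not.

\section{Conclusion}
With clean data, one ambiguity set can serve each utility at the parametric rate without locating the true distribution. We have shown that arbitrarily mild noise destroys this property. In the models studied here, the best utility-independent set is essentially a confidence set, and faster rates require using the utility before the data are reduced to a set of probability laws. We leave open the exact logarithmic factor in Theorem~\ref{thm:torus}, and a matching formula for arbitrary noise on the cube.

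\begin{thebibliography}{99}\small
\bibitem[Bickel and Ritov(2003)]{bickel} Bickel, P.~J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31:1033--1053.
\bibitem[Blanchet et~al.(2019)]{blanchet} Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{Journal of Applied Probability}, 56.
\bibitem[Butucea and Comte(2009)]{butucea} Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli}, 15.
\bibitem[Dedecker et~al.(2015)]{dedecker} Dedecker, J., Fischer, A., and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. \emph{Electronic Journal of Statistics}, 9.
\bibitem[Duchi et~al.(2021)]{duchi} Duchi, J., Glynn, P., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Mathematics of Operations Research}, 46.
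\bibitem[Eldan and Lee(2018)]{eldan} Eldan, R. and Lee, J.~R. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167.
\bibitem[Fang et~al.(2026)]{fang} Fang, L., Cheng, J., Hanasusanto, G.~A., and Wang, Y. (2026). Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.
\bibitem[Farokhi(2023)]{farokhi} Farokhi, F. (2023). Distributionally robust optimization with noisy data for discrete uncertainties using total variation distance. \emph{IEEE Control Systems Letters}, 7.
\bibitem[Gao(2023)]{gao} Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Operations Research}, 71.
\bibitem[Hsieh and Gan(2025)]{hsieh} Hsieh, C.-H. and Gan, R. (2025). Is noisy data a blessing in disguise? A distributionally robust optimization perspective. arXiv:2509.01076.
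\bibitem[Jacob and Thiery(2015)]{jacob} Jacob, P.~E. and Thiery, A.~H. (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43.
\bibitem[Kuhn et~al.(2025)]{kuhn} Kuhn, D., Shafiee, S., and Wiesemann, W. (2025). Distributionally robust optimization. \emph{Acta Numerica}, 34:579--804.
\bibitem[Lam(2019)]{lam} Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. \emph{Operations Research}, 67.
\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{esfahani} Mohajerin~Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171:115--166.
\bibitem[Natarajan et~al.(2013)]{natarajan} Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. \emph{Advances in Neural Information Processing Systems}, 26.
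\bibitem[Pensky(2017)]{pensky} Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. \emph{Annals of Statistics}, 45.
\bibitem[Pinz\'on et~al.(2026)]{pinzon} Pinz\'on, C.~A., ElSalamouny, E., Massot, L., Miller, A., Arcolezi, H.~H., and Palamidessi, C. (2026). Estimating the true distribution of data collected with randomized response. arXiv:2601.08603.
\bibitem[Raskhodnikova et~al.(2021)]{raskhodnikova} Raskhodnikova, S., Sivakumar, S., Smith, A., and Swanberg, M. (2021). Differentially private sampling from distributions. \emph{Advances in Neural Information Processing Systems}, 34.
\bibitem[Rousseau and Scricciolo(2024)]{rousseau} Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. \emph{Annals of Statistics}, 52.
\bibitem[Schuurmans and Patrinos(2026)]{schuurmans} Schuurmans, M. and Patrinos, P. (2026). Cost-aware distributionally robust optimization. arXiv:2612.17093.
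\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Van~Parys(2024)]{vanparys} Van~Parys, B. (2024). Efficient data-driven optimization with noisy data. \emph{Operations Research Letters}. arXiv:2102.04363.
\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

The lower bounds for rules randomize the latent law and the utility together. They then use $L_y(u)\le\G(u)$ for one $\G\in\A(y)$, chosen for fixed $y$. The resulting bounds do not involve $\G$, so the choice need not be measurable.

\subsection{Proofs in Section~\ref{sec:limits}}\label{app:limits}

Consider latent laws $\F_\theta$, $\theta\in\{0,1,2\}^K$, such that $T\F_\theta$ has a density $p_\theta$ that is affine in $\theta$, with respect to a common measure. If $\theta_i=1$, let $\theta^{i\pm}$ be $\theta$ with $\theta_i$ replaced by $1\pm1$. We can then write $p_{\theta^{i\pm}}=(1\pm\xi_{\theta,i})p_\theta$ with $|\xi_{\theta,i}|\le1$, taking $\xi_{\theta,i}=0$ where $p_\theta=0$. Define the likelihood ratios
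\[
R^\pm_{\theta,i}(y):=\prod_{j=1}^N\big(1\pm\xi_{\theta,i}(y_j)\big).
\]
Call $(\theta,y)$ \emph{balanced} if $R^-_{\theta,i}\max\{1,R^+_{\theta,i}\}^2\ge1/2$ for every $i$ with $\theta_i=1$.

\begin{lemma}[The Middle Value Cannot Be Located]\label{lem:middle}
For $\eta\in(0,1)$ there are $c_\eta',K_\eta>0$, depending only on $\eta$, with the following property. Let $K\ge K_\eta$. Suppose that $\F_\theta(b_i)=a_0\theta_i$ for continuous $b_i\ge0$ and some $a_0>0$, and that $\Prob_{\F_\theta}\{(\theta,Y)\text{ is balanced}\}\ge1-\eta/3$ for all $\theta$. Then for every rule and every continuous $u_0$ there are $\F=\F_\theta$ and $u=\sum_iv_ib_i$, $|v_i|\le1$, satisfying $\F(u)\ge c_\eta'a_0K$ and~\eqref{eq:miss}.
\end{lemma}

\begin{proof}
Put $B=15/\eta$ and $q=1/(4B^3)$. Draw the $\theta_i$ independently, with probabilities $1-2q,\,q,\,q$ for the values $0,1,2$. Let $J(\theta,y)$ be the joint density of $(\theta,Y)$ and $J(y):=\sum_\theta J(\theta,y)$. Set
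\[
u_\theta:=\sum_{i:\,\theta_i=1}b_i-\frac14\sum_{i:\,\theta_i\ne1}b_i .
\]

\emph{Step 1: The true gain.} The quantity $\F_\theta(u_\theta)/a_0$ is a sum of $K$ independent terms with values $0,1,-1/2$, mean $q/2$ and second moment $5q/4$. By Chebyshev's inequality it is less than $qK/4$ with probability at most $20/(qK)$. This is at most $\eta/3$ if $K\ge K_\eta:=60/(q\eta)$.

\emph{Step 2: The posterior.} Let $(\theta,y)$ be balanced and $\theta_i=1$. Either $R^+_{\theta,i}\ge B$ or $R^-_{\theta,i}\ge1/(2B^2)$. Since $(1-2q)/q\ge2B^3$, in both cases
\[
J(\theta^{i-},y)+J(\theta^{i+},y)\ge\big(2B^3R^-_{\theta,i}+R^+_{\theta,i}\big)J(\theta,y)\ge B\,J(\theta,y).
\]
For fixed $i$, the vectors $\theta^{i\pm}$ are all distinct as $\theta$ varies. Hence, for every $i$ and $y$,
\begin{equation}\label{eq:post}
\sum_{\theta:\ \theta_i=1,\ (\theta,y)\text{ balanced}}J(\theta,y)\le J(y)/B .
\end{equation}

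\emph{Step 3: The rule.} Fix $y$ and choose $\G\in\A(y)$ with $\G(u_0)=L_y(u_0)$. Say that $(\theta,y)$ is a \emph{detection} if $L_y(u_0+wu_\theta)>L_y(u_0)$ for some $w\ge0$. Because $L_y(u_0+wu_\theta)\le L_y(u_0)+w\G(u_\theta)$, a detection forces $\G(u_\theta)>0$, that is,
\[
\sum_{i:\,\theta_i=1}\G(b_i)>\frac15\sum_i\G(b_i).
\]
The weights $\G(b_i)$ are nonnegative and do not depend on $\theta$. By Markov's inequality and~\eqref{eq:post}, the sum of $J(\theta,y)$ over balanced detections is at most $5J(y)/B=\eta J(y)/3$.

Integrate over $y$ and add the probabilities of the two other exceptional events. With joint probability at least $1-\eta$, we have $\F_\theta(u_\theta)\ge qa_0K/4$ and no detection. The same bound holds conditionally on some value of $\theta$, which proves the lemma with $c_\eta'=q/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Put $z=\frac14\min\{1,\sqrt{K/N}\}$ and $\rho=z/(2M)$, and let
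\[
\F_\theta:=\nu+\frac\rho K\sum_i\theta_i(\mu_i-\nu).
\]
These laws have the stated form, and $\F_\theta(b_i)=a_0\theta_i$ with $a_0=\rho a/K$. With respect to $T\nu$, the law $T\mu_i$ has a density $g_i$ with values in $[0,MK]$, and $p_\theta\ge1-2\rho\ge1/2$. Therefore
\[
\xi_{\theta,i}=\frac{\rho(g_i-1)}{Kp_\theta}\in[-z/K,\ z].
\]
Let $f(\xi):=\log\big[(1+\xi)^{1+4z}(1-\xi)\big]=4z\log(1+\xi)+\log(1-\xi^2)$. For $0\le\xi\le z$ we have $f(\xi)\ge2z\xi-2\xi^2\ge0$. For $-z/K\le\xi<0$ we have $f(\xi)\ge-8z|\xi|-2\xi^2\ge-10z^2/K$. Since $1+4z\le2$,
\[
R^-_{\theta,i}\max\{1,R^+_{\theta,i}\}^2\ge R^-_{\theta,i}(R^+_{\theta,i})^{1+4z}\ge e^{-10Nz^2/K}\ge e^{-5/8}>\tfrac12 .
\]
So every pair $(\theta,y)$ is balanced. Lemma~\ref{lem:middle} gives the theorem with $c_\eta=c_\eta'/8$.
\end{proof}

The next lemma is the only place where nondegeneracy is used.

\begin{lemma}[Noise Fills Small Holes]\label{lem:hole}
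In either model with nondegenerate noise, there are $\kappa\in(0,1]$ and a cube $Q\subset\X$ of side $\ell\le1/2$ with the following property. If $\nu$ is uniform on $\X\setminus Q$, then $T\nu$ has density at least $\kappa$ on $Q^\star$. Here $Q^\star:=Q+[-r,r]^n$ in the cube model and $Q^\star:=\X$ in the torus model.
\end{lemma}

\begin{proof}
There are two sets at positive $\ell_\infty$-distance from each other, each containing $E$ with probability at least some $\kappa>0$. Take $\ell\le1/2$ smaller than this distance. Then any cube of side $\ell$ misses one of the two sets. In the cube model, also take $\ell\le1-4r$ and center $Q$ in $\X$. For $y\in Q^\star$ we then have $y-E\in\X$ almost surely, so the density of $T\nu$ at $y$ is $\Prob\{y-E\notin Q\}/(1-\ell^n)\ge\kappa$.
\end{proof}

For an integer $k\ge1$, split $Q$ into $K=k^n$ cells of side $h=\ell/k$ with centers $x^1,\dots,x^K$. Given a nonzero smooth $b\ge0$ supported in $(-1/2,1/2)^n$ with $\|b\|_{C^s}\le1$, put
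\begin{equation}\label{eq:bumps}
b_i(x):=h^s\,b\big((x-x^i)/h\big).
\end{equation}
The supports are disjoint, so $\sum_iv_ib_i\in\U_s$ whenever all $|v_i|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
Take the least $k$ with $k^n\ge\max\{N,K_\eta\}$, and let $\mu_i$ be uniform on the $i$th cell. The law $K^{-1}\sum_iT\mu_i$ is supported in $Q^\star$ and has density at most $\ell^{-n}$. By Lemma~\ref{lem:hole} we have a masked family with $M=1/(\kappa\ell^n)$ and $a=h^s\int b$. The laws in Theorem~\ref{thm:mask} have density at most $1/(M\ell^n)\le1$ on $Q$ and at most $1/(1-\ell^n)\le2$ elsewhere. Hence, for every $u_0$, there are $\F\in\cP$ and $u\in\U_s$ satisfying~\eqref{eq:miss} and $\F(u)\ge\Delta_0:=cN^{-s/n}$.

For $(i)$, take $u_0=0$ and $w=1$. With probability at least $1-\eta$, $L_Y(u)\le0\le\F(u)-\Delta_0$.

For $(ii)$, take $u_0(x)=\sum_{l=1}^n(3x_l-x_l^2)$ and
\[
U(w,x):=u_0(x)+\frac wn\Big(u(x)-\frac{\Delta_0}2\Big).
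\]
On the event in~\eqref{eq:miss}, the robust objective at $w$ is at most $L_Y(u_0)-w\Delta_0/(2n)$, so $\widehat w=0$ is its unique maximizer. The true objective at $w=1$ exceeds that at $w=0$ by at least $\Delta_0/(2n)$. On $\X$, the first partial derivatives of $u_0$ are at least $1$ and its Hessian is $-2I$. If $s\ge2$, the first partial derivatives of $u/n$ and the operator norm of its Hessian are at most $1$ in absolute value. So $U(w,\cdot)$ is nondecreasing and concave. Finally, divide $U$ by a constant depending on $n$ and $s$ to place $U(w,\cdot)$ in $\U_s$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:price}}\label{app:price}

We use three standard facts.

\emph{Chernoff bound.} If $W_1,\dots,W_N$ are i.i.d.\ with values in $[0,z]$, then
\begin{equation}\label{eq:chernoff}
\Prob\Big\{\sum_jW_j>2N\E W_1+zx\Big\}\le e^{-x}.
\end{equation}
This follows from $\E e^{W_1/z}\le1+2\E W_1/z$.

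\emph{Two-point bound.} If $\F_0,\F_1\in\cP$, $u\in\U_s$ and $\chi^2(T\F_1,T\F_0)\le1/N$, then
\begin{equation}\label{eq:lecam}
\Pfree\ge c\,|\F_1(u)-\F_0(u)|;
\end{equation}
see \citet[Theorem 2.2]{tsybakov}.

\emph{Trigonometric approximation.} Let $e_t(x):=e^{2\pi \mathrm{i}\langle t,x\rangle/P}$ for $t\in\Z^n$, where $P=1$ on the torus and $P=4$ on the cube. On the cube, a smooth cutoff extends each $u\in\U_s$ to a $4$-periodic function of $C^s$ norm at most $C$. In both models the Fourier coefficients satisfy $\sum_t|t|^{2s}|\widehat u_t|^2\le C$. Fix a smooth even function $0\le\zeta\le1$, supported in $(-1,1)^n$ and equal to $1$ near $0$. For $m\ge0$,
\begin{equation}\label{eq:approx}
u^{[m]}:=\sum_{|t|\le m}\zeta\big(\tfrac t{m+1}\big)\,\widehat u_te_t
\qquad\text{satisfies}\qquad \|u-u^{[m]}\|_\infty\le C(m+1)^{-s}.
\end{equation}
Indeed, $u^{[m]}$ is the convolution of $u$ with a rescaled Schwartz kernel whose moments of positive order vanish, so Taylor's formula applies.

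\begin{lemma}[A Covering Rule]\label{lem:cover}
Suppose that for $0<|t|\le m$ there are continuous functions $g_t$ on the observation space with $\E g_t(x+E)=e_t(x)$ for all $x\in\X$. Put $S:=\sum_{0<|t|\le m}|t|^{-2s}\|g_t\|_\infty^2$. Then coverage attains the rate $\sqrt{S/N}+(m+1)^{-s}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\sqrt{S/(\beta N)}$, and define
\[
D_y(\G)^2:=\sum_{0<|t|\le m}|t|^{-2s}\Big|\G(e_t)-\frac1N\sum_jg_t(y_j)\Big|^2,\qquad
\A(y):=\Big\{\G:D_y(\G)\le\varepsilon+\min_{\M(\X)}D_y\Big\}.
\]
This correspondence has nonempty values and a closed graph, so it is a rule. We have $\E_\F D_Y(\F)^2\le S/N$, and Markov's inequality gives coverage. For $\G\in\A(y)$ and $u\in\U_s$, the Cauchy--Schwarz and triangle inequalities give
\[
|\G(u^{[m]})-\F(u^{[m]})|\le C\big(D_y(\G)+D_y(\F)\big)\le C\big(\varepsilon+2D_y(\F)\big).
\]
Together with~\eqref{eq:approx}, this proves~\eqref{eq:cover}.
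\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}$(i)$]
Let $m_*\ge0$ be the largest integer with $V(m_*)\le N$, where $V(0):=0$. Since $V(m)\ge2m$, we have $m_*\le N/2$.

\emph{Upper bound.} Apply Lemma~\ref{lem:cover} with $m=m_*$ and $g_t=e_t/\varphi_t$. By the choice of $m_*$, $(m_*+1)^{-s}\le\sigma_N$. For each integer $1\le k\le m_*$, the frequencies with $k/2<|t|\le k$ contribute at most $4^sk^{-2s}V(k)\le4^sN\sigma_N^2$ to $S$. At most $1+\log_2N$ such blocks are needed, so $S\le CN\sigma_N^2\log N$.

\emph{Lower bound.} The idea is that the likelihood is almost log-convex in the height of the latent density at any one point, whereas the height itself is strictly log-concave. We construct a utility that exploits this difference. The first property is a relative of the semi-log-convexity of Gaussian smoothings, used for other purposes by \cite{eldan}.

The supremum defining $\sigma_N$ is attained at some $m\le m_*+1\le N$. Fix this $m$ and write $V=V(m)$.

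\emph{Step 1: A Gaussian field.} For $0<|t|\le m$ put $\omega_t=|\varphi_t|^{-2}/V$. If $V=\infty$, instead put weight $1/2$ on each of two opposite frequencies at which $\varphi_t=0$. In both cases $\omega_t=\omega_{-t}$, $\sum_t\omega_t=1$ and $\sum_t\omega_t^2|\varphi_t|^2=1/V$. Let
\[
\Phi(x):=\big(\sqrt{\omega_t}\cos2\pi\langle t,x\rangle,\ \sqrt{\omega_t}\sin2\pi\langle t,x\rangle\big)_{0<|t|\le m},
\qquad Z_\theta(x):=\langle\theta,\Phi(x)\rangle,
\]
where $\theta$ is a standard Gaussian vector. Then $\Phi(x)$ is a unit vector, $Z_\theta(x)$ is standard normal, and $\int Z_\theta\,dx=0$. Moreover, $\langle\Phi(x),\Phi(x')\rangle=\Gamma(x'-x)$ with $\Gamma:=\sum_t\omega_te_t$. The function $\bar\Gamma(x):=\E\,\Gamma(x-E)$ satisfies
\[
\|\bar\Gamma\|_\infty\le\|\Gamma\|_\infty\le1,\qquad\|\bar\Gamma\|_2^2=1/V.
\]
By Bernstein's inequality for derivatives, there is a grid of at most $(CN)^n$ points on which every trigonometric polynomial of degree at most $2m$ in each variable reaches half of its supremum norm. Take $\Lambda=C_1\sqrt{\log N}$ with $C_1$ large. A union bound over the grid gives
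\begin{equation}\label{eq:field}
\Prob\{\|Z_\theta\|_\infty>\Lambda-1\}\le N^{-2}.
\end{equation}
Put $\delta=1/\Lambda$ and $\Theta=\{\theta:\|Z_\theta\|_\infty\le\Lambda\}$.

\emph{Step 2: Laws and utilities.} Take $Q,\nu,\kappa$ from Lemma~\ref{lem:hole}. Let $\rho=c_1\min\{\delta,\sqrt{V/N}\}$, where $c_1\le1/4$ is fixed in Step 3. For $\theta\in\Theta$ define
\[
\F_\theta:=(1-\rho)\nu+\rho\,(1+\delta Z_\theta)\,dx\ \in\cP .
\]
The density $p_\theta$ of $T\F_\theta$ takes values in $[\kappa/2,2]$. Fix a nonzero smooth function $0\le b\le1$ supported in $Q$. With $\lambda=\sqrt{(1+\delta^2)/(1-\delta^2)}$, set
\[
v(z):=2-\tfrac12\delta^4-\lambda^{-1}e^{\delta z-\delta^2/2}-\lambda e^{-\delta z-\delta^2/2},
\qquad u_\theta(x):=b(x)\,v(Z_\theta(x)).
\]
For $\theta\in\Theta$, $\delta Z_\theta$ is a trigonometric polynomial of degree at most $m$ that is bounded by $1$. Bernstein's inequality and the chain rule give $\|u_\theta\|_{C^s}\le Cm^s$.

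For a standard normal $Z$, we have $\E[(1+\delta Z)e^{\pm\delta Z-\delta^2/2}]=1\pm\delta^2$. Hence
\[
\E[(1+\delta Z)v(Z)]=2-\tfrac12\delta^4-2\sqrt{1-\delta^4}\ge\tfrac12\delta^4 .
\]
The second moment of $(1+\delta Z)v(Z)$ is bounded, and $\nu(u_\theta)=0$. By~\eqref{eq:field} and the Cauchy--Schwarz inequality, for large $N$,
\begin{equation}\label{eq:truth}
\E_\theta\big[\one_\Theta\,\F_\theta(u_\theta)\big]\ge\rho\Big(\frac{\delta^4}2-\frac CN\Big)\int b\,dx\ge c\rho\delta^4 .
\end{equation}

\emph{Step 3: Typical data.} Let $W(y):=\sup_x\sum_j\bar\Gamma(y_j-x)^2$. The sum is a trigonometric polynomial in $x$ of degree at most $2m$. Under $\Prob_{\F_\theta}$, its terms lie in $[0,1]$ and have mean at most $2/V$. By~\eqref{eq:chernoff} and a union bound over the grid, $W(Y)\le C(N/V+\Lambda^2)$ with probability at least $1-N^{-2}$, where $C$ does not depend on $c_1$. We can therefore fix $c_1$ so that
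\begin{equation}\label{eq:data}
\Prob_{\F_\theta}\big\{W(Y)>\kappa^2/(16\rho^2)\big\}\le N^{-2}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Call $(\theta,y)$ \emph{good} if $\|Z_\theta\|_\infty\le\Lambda-1$ and $W(y)\le\kappa^2/(16\rho^2)$, and \emph{bad} otherwise.

\emph{Step 4: No point looks profitable.} Let $H_y(\theta):=\prod_jp_\theta(y_j)$ on $\Theta$, and $H_y(\theta):=0$ off $\Theta$. Fix $x$ and $y$, and write $\theta^\pm=\theta\pm\delta\Phi(x)$. Shifting the Gaussian vector gives
\begin{equation}\label{eq:shift}
\E_\theta\big[H_y(\theta)v(Z_\theta(x))\big]
=\E_\theta\Big[\big(2-\tfrac12\delta^4\big)H_y(\theta)-\lambda^{-1}H_y(\theta^+)-\lambda H_y(\theta^-)\Big].
\end{equation}
Suppose that $(\theta,y)$ is good. Since $Z_{\theta^\pm}=Z_\theta\pm\delta\Gamma(\cdot-x)$, both $\theta^\pm$ lie in $\Theta$, and
\[
p_{\theta^\pm}(y_j)=(1\pm\xi_j)p_\theta(y_j),\qquad
\xi_j:=\frac{\rho\delta^2\,\bar\Gamma(y_j-x)}{p_\theta(y_j)},\qquad
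\sum_j\xi_j^2\le\frac{4\rho^2\delta^4}{\kappa^2}W(y)\le\frac{\delta^4}4 .
\]
By the inequality of arithmetic and geometric means,
\[
\lambda^{-1}H_y(\theta^+)+\lambda H_y(\theta^-)\ge2H_y(\theta)\prod_j(1-\xi_j^2)^{1/2}\ge\big(2-\tfrac12\delta^4\big)H_y(\theta).
\]
So the integrand on the right of~\eqref{eq:shift} is nonpositive for good pairs. For bad pairs it is at most $2H_y(\theta)$. Thus, for \emph{every} $x$,
\[
\E_\theta\big[H_y(\theta)u_\theta(x)\big]\le2\,\E_\theta\big[H_y(\theta)\one_{\{(\theta,y)\text{ bad}\}}\big].
\]

\emph{Step 5: The rule.} Integrate the last inequality in $x$ against any $\G\in\A(y)$. Since $L_y(u_\theta)\le\G(u_\theta)$, the same bound holds for $\E_\theta[H_y(\theta)L_y(u_\theta)]$. The map $(y,\theta)\mapsto L_y(u_\theta)$ is measurable in $y$, continuous in $\theta$, and bounded on $\Theta$. We may therefore integrate over $y$ and use Fubini's theorem. By~\eqref{eq:field} and~\eqref{eq:data},
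\[
\E_\theta\big[\one_\Theta\,\E_{\F_\theta}L_Y(u_\theta)\big]\le4N^{-2}.
\]
As $V\ge2$, this is negligible compared with $\rho\delta^4$. By~\eqref{eq:truth}, some $\theta\in\Theta$ satisfies
\[
\E_{\F_\theta}\big[\F_\theta(u_\theta)-L_Y(u_\theta)\big]\ge c\rho\delta^4\ge c\,\delta^5\min\big\{1,\sqrt{V/N}\big\}.
\]
The map $L_y$ is positively homogeneous, so dividing $u_\theta$ by $Cm^s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}$(ii)$]
Put $\alpha_t:=\min\{1,(\sqrt N|\varphi_t|)^{-1}\}$, so that $\tau_N=\sup_{t\ne0}|t|^{-s}\alpha_t$. Let $I:=\{t\ne0:N|\varphi_t|^2\ge1\}$ and $g:=\sum_{t\in I}\widehat u_te_t/\varphi_t$. Then $g$ is real and $\|g\|_2^2\le CN\tau_N^2$. For $\F\in\cP$, both $\F$ and $T\F$ have density at most $2$. The estimator $\widehat u_0+N^{-1}\sum_jg(Y_j)$ therefore has variance at most $C\tau_N^2$. By Parseval's identity, its squared bias is at most $2\sum_{t\notin I\cup\{0\}}|\widehat u_t|^2\le C\tau_N^2$. Subtracting $C\beta^{-1/2}\tau_N$ makes it $\beta$-valid by Chebyshev's inequality.

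For the lower bound, fix $t\ne0$. Let $\F_0$ be uniform, let $\F_1$ have density $1+\alpha_t\cos2\pi\langle t,x\rangle$, and let $u(x)=(2\pi|t|)^{-s}\cos2\pi\langle t,x\rangle$. Then $\chi^2(T\F_1,T\F_0)=\alpha_t^2|\varphi_t|^2/2\le1/N$, and~\eqref{eq:lecam} gives $\Pfree\ge c|t|^{-s}\alpha_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
\emph{Step 1: Upper bounds.} Let $\X^\star=\X+[-r,r]^n$. We claim that there are continuous $g_t$ on $\X^\star$, for $t\ne0$, with $\E g_t(x+E)=e_t(x)$ on $\X$ and, for finite sums,
\begin{equation}\label{eq:inverse}
\|g_t\|_\infty\le C|t|^\gamma,\qquad
\Big\|\sum_tc_tg_t\Big\|_{L^2(\X^\star)}^2\le C\sum_t|c_t|^2|t|^{2\gamma}.
\end{equation}
If $|\varphi(t)|\asymp(1+|t|)^{-\gamma}$, take $g_t=e_t/\varphi(\pi t/2)$. For uniform noise, let $f_t$ be $e_t$ times a fixed smooth, compactly supported cutoff equal to $1$ on $\X$, and take
\[
g_t(y):=(2r)^n\sum_{k\in\{1,3,5,\dots\}^n}(\partial_1\cdots\partial_nf_t)(y-rk).
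\]
After averaging over $E$, the sum telescopes in each coordinate to $f_t(x)$. Only a bounded number of its terms are nonzero on $\X^\star$, which gives~\eqref{eq:inverse} with $\gamma=n$.

In Lemma~\ref{lem:cover} we now have $S\le Cm^{2\gamma+n-2s}$. With $m=\lceil N^{1/(2\gamma+n)}\rceil$, coverage attains the rate $N^{-s/(2\gamma+n)}$.

For a tailored certificate, replace each $e_t$, $t\ne0$, in the sum~\eqref{eq:approx} by $N^{-1}\sum_jg_t(Y_j)$. For $\F\in\cP$, this estimator has bias at most $Cm^{-s}$, and by~\eqref{eq:inverse} its variance is at most $Cm^{2\max\{\gamma-s,0\}}/N$. Take $m=\lceil N^{1/(2\max\{\gamma,s\})}\rceil$, and obtain validity by subtracting a margin as before.

\emph{Step 2: Oscillating bumps.} Let $\psi(x)=\prod_{l=1}^n\psi_0(x_l)$, where $\psi_0$ is a derivative, of integer order at least $\max\{\gamma,1\}$, of a nonzero smooth function supported in $(-1/2,1/2)$. Normalize so that $\|\psi\|_\infty\le1/2$. Then $\int\psi=0$, and $(\min_l|t_l|)^{-\gamma}|\widehat\psi(t)|$ belongs to $L^1(\R^n)\cap L^2(\R^n)$, where $\widehat\psi$ is the Fourier transform. Use the cells of~\eqref{eq:bumps}, with $b$ supported in $\{\psi>0\}$. Put $\psi_i(x):=\psi((x-x^i)/h)$ and $T\psi_i(y):=\E\psi_i(y-E)$. Both kinds of noise satisfy $|\varphi(t)|\le C(\min_l|t_l|)^{-\gamma}$. Fourier inversion, Plancherel's identity and the substitution $t\mapsto t/h$ give
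\begin{equation}\label{eq:psi}
\|T\psi_i\|_\infty\le Ch^\gamma,\qquad\|T\psi_i\|_2^2\le Ch^{2\gamma+n}.
\end{equation}
Also, $T\psi_i$ is supported in $Q^\star$, and $a_0:=\int\psi_ib_i\,dx$ satisfies $a_0K\asymp h^s$.

\emph{Step 3: Lower bound for rules.} For $\gamma=0$ this is Theorem~\ref{thm:curse}, so let $\gamma>0$. Write $\psi_i^-=\max\{-\psi_i,0\}$, and for $\theta\in\{0,1,2\}^K$ define
\[
\F_\theta:=\Big(1-2\sum_i\int\psi_i^-\,dx\Big)\nu+\sum_i(2\psi_i^-+\theta_i\psi_i)\,dx .
\]
Its density on $Q$ lies in $[0,1]$, and the weight of $\nu$ is at least $1-\ell^n\ge1/2$. Hence $\F_\theta\in\cP$, $\F_\theta(b_i)=a_0\theta_i$, and $p_\theta\ge\kappa/2$ on $Q^\star$. By~\eqref{eq:psi}, $\xi_{\theta,i}=T\psi_i/p_\theta$ satisfies
\[
\xi_{\theta,i}^2\le Ch^{2\gamma},\qquad\E_{\F_\theta}\,\xi_{\theta,i}(Y_1)^2\le Ch^{2\gamma+n}.
\]
Choose $h\asymp N^{-1/(2\gamma+n)}$ so that the last bound is at most $1/(8N)$. By~\eqref{eq:chernoff} and a union bound, with probability at least $1-K\exp(-ch^{-2\gamma})$ we have $\sum_j\xi_{\theta,i}(Y_j)^2\le1/2$ for all $i$ with $\theta_i=1$. On this event
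\[
R^-_{\theta,i}R^+_{\theta,i}=\prod_j\big(1-\xi_{\theta,i}(Y_j)^2\big)\ge\tfrac12,
\]
so $(\theta,Y)$ is balanced. Since $K=(\ell/h)^n$, Lemma~\ref{lem:middle} applies for large $N$. For every $u_0$, it gives $\F\in\cP$ and $u\in\U_s$ satisfying~\eqref{eq:miss} and $\F(u)\ge ch^s$. Parts $(i)$ and $(ii)$ of Theorem~\ref{thm:curse} follow from this exactly as in its proof. Part $(i)$ with $\eta=1/2$ gives $\Pset\ge ch^s$.

\emph{Step 4: Lower bound for all certificates.} Let $\F_0$ be uniform on $\X$, so that $T\F_0$ has density $1$ on $Q^\star$. Suppose first that $\gamma>s$. Averaging over random signs and using~\eqref{eq:psi}, we find $v_i\in\{\pm1\}$ with $\|\sum_iv_iT\psi_i\|_2^2\le Ch^{2\gamma}$. Choose $h\asymp N^{-1/(2\gamma)}$ so that this is at most $1/N$. Applying~\eqref{eq:lecam} to $\F_1=(1+\sum_iv_i\psi_i)\,dx$ and $u=\sum_iv_ib_i$ gives $\Pfree\ge ch^s$. If $\gamma\le s$, take a single cell, $\F_1=(1+N^{-1/2}\psi_1)\,dx$ and $u=b_1$. Then~\eqref{eq:lecam} gives $\Pfree\ge cN^{-1/2}$.
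\end{proof}

\end{document}
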